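# Recovering the kernel of a continuous DPP: a sharp logarithmic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) describes repulsion between points through its correlation kernel. Fanuel and Bardenet (2021) estimate this kernel by trace-penalized likelihood in an RKHS, and they control their Monte Carlo approximations at polynomial rates. We show that no polynomial rate can hold for the distance to the true kernel. Given $s$ independent samples on $[0,1]^d$, the minimax error over a trace ball of Sobolev smoothness $\nu$ is of exact order $(\log\log s/\log s)^{1+2\nu/d}$, even after the sign ambiguity of the kernel is factored out. The lower bound holds in operator norm. Their estimator attains it in trace norm, without knowing $\nu$. The main tool is a sharp, dimension-free bound on the distance between positive semi-definite matrices with the same low-order principal minors. Finally, for the Gaussian RKHS, we prove that the rate becomes $s^{-1/2+o(1)}$.

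## 1 Introduction

DPPs, which originate with Macchi (1975), are standard models of repulsion in spatial statistics and machine learning. The intensity of a DPP and all its higher-order correlations are determinants of a single function, the correlation kernel. This kernel is therefore the natural output of an inference procedure.

Fanuel and Bardenet (2021) introduced a nonparametric estimator of the kernel of a continuous DPP. They maximize a trace-penalized likelihood over positive operators on a reproducing kernel Hilbert space (RKHS). The normalizing constant is approximated with $n$ random points, and the fitted operator is converted into a correlation kernel with $p$ further points. Their theorems control these two approximations at rates $n^{-1/2}$ and $p^{-1/2}$, for fixed data. They do not compare the output with the kernel that generated the data.

In this paper, we determine how far the guarantees can be extended in that direction. For Sobolev spaces, which include the RKHS of the Laplace kernel, the best possible error from $s$ samples is of order
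$$r_s=\left(\frac{\log\log s}{\log s}\right)^{1+2\nu/d}.$$
Accuracy $\varepsilon$ thus costs $\exp\big(\Theta(\varepsilon^{-d/(2\nu+d)}\log(1/\varepsilon))\big)$ samples. The lower bound comes from two smooth kernels that differ by one sign along a long cycle. Most of the work goes into showing that no example is worse. To this end, we prove that low-order principal minors determine a positive semi-definite matrix up to signs and up to an error governed by its eigenvalues alone. It follows that the penalized estimator is minimax optimal. We also give two settings with polynomial rates: an intensity bounded away from zero, and the Gaussian RKHS.

Section 1.1 fixes notation, and Section 2 presents the estimator and earlier work. The lower bound is in Section 3, the result on principal minors in Section 4, and the upper bounds in Section 5. All proofs are in the Supplementary Material.

### 1.1 Notation and background

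**Sets.** Let $\mathcal X=[0,1]^d$ with Lebesgue measure $\mu$. Let $\mathcal H$ be a real RKHS on $\mathcal X$ with continuous feature map $\phi$, and put $\kappa=\sup_x\|\phi(x)\|$. We write $\mathcal S_+(\mathcal H)$ for the positive semi-definite (PSD) trace-class operators on $\mathcal H$, and
$$\mathcal A(\mathcal H,R)=\{A\in\mathcal S_+(\mathcal H):\operatorname{Tr}A\le R\}.$$

**Operators and matrices.** The restriction operator is $S:\mathcal H\to L^2(\mathcal X)$. Let $T=S^*S=\int\phi\otimes\phi\,d\mu$, and let $T_n$ be its empirical version on $n$ independent uniform points. Chebyshev's inequality in Hilbert–Schmidt norm gives
$$\mathbb P(\|T-T_n\|_{op}>u)\le \kappa^4/(nu^2).\tag{1}$$
Operators on $L^2(\mathcal X)$ are sans-serif, matrices are bold, and $\mathbf A_J$ is the principal submatrix indexed by $J$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\|\cdot\|_1$ is the trace norm. Constants, including those hidden in $\lesssim$, depend only on the spaces and on fixed parameters such as $R$.

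**Sobolev spaces.** For $\nu>d/2$, $H^\nu$ is the space of restrictions to $\mathcal X$ of $H^\nu(\mathbb R^d)$, with any equivalent Hilbert norm. The Laplace kernel corresponds to $\nu=(d+1)/2$. We use two classical facts (Edmunds and Triebel, 1996): for some $\alpha>0$,
$$\lambda_j(T)\lesssim j^{-2\nu/d},\qquad \|\phi(x)-\phi(y)\|\lesssim|x-y|^\alpha.\tag{2}$$

**Distances between laws.** We write $\mathrm{TV}$ for total variation and $h$ for the Hellinger distance, normalized so that $h^2=1-\int\sqrt{pq}$. Then $\mathrm{TV}\le\sqrt2\,h$.

## 2 Determinantal point processes and kernel recovery

**L-ensembles and their signs.** An operator $A\in\mathcal S_+(\mathcal H)$ defines the likelihood operator $\mathsf A=SAS^*$, with kernel $\mathsf a(x,y)=\langle\phi(x),A\phi(y)\rangle$. The associated DPP has law $P_A$, whose density with respect to $\omega=\sum_{m\ge0}\mu^{\otimes m}/m!$ is
$$p_A(\mathcal C)=J_A(\mathcal C)/Z_A,\qquad J_A(\mathcal C)=\det[\mathsf a(x,y)]_{x,y\in\mathcal C},\qquad Z_A=\det(\mathbb I+\mathsf A).$$
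Its correlation operator is $\mathsf K_A=\mathsf A(\mathbb I+\mathsf A)^{-1}$, with kernel $\mathsf k$. The intensity is $\mathsf k(x,x)$, which is at most $\mathsf a(x,x)$.

Conjugating by a measurable function $\sigma:\mathcal X\to\{\pm1\}$ does not change the law. We therefore measure errors by the pseudometrics
$$\operatorname{dist}_{op}(\mathsf A,\mathsf B)=\inf_\sigma\|\mathsf A-\sigma\mathsf B\sigma\|_{op}\ \le\ \operatorname{dist}_1(\mathsf A,\mathsf B)=\inf_\sigma\|\mathsf A-\sigma\mathsf B\sigma\|_1,$$
and likewise for matrices. The resolvent identity gives, for every $\sigma$,
$$\|\mathsf K_A-\sigma\mathsf K_B\sigma\|_1\le\|\mathsf A-\sigma\mathsf B\sigma\|_1.\tag{3}$$

**The penalized estimator.** Given independent samples $\mathcal C_1,\dots,\mathcal C_s$ from $P_A$, let
$$f_n(B)=-\frac1s\sum_{i=1}^s\log J_B(\mathcal C_i)+\log\det(\mathbb I+B^{1/2}T_nB^{1/2}).$$
The estimator of Fanuel and Bardenet (2021) is
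$$\hat A\in\operatorname*{argmin}_{B\in\mathcal S_+(\mathcal H)}f_n(B)+\lambda\operatorname{Tr}B,\qquad \hat{\mathsf K}=S\hat A^{1/2}\big(\mathbb I+\hat A^{1/2}T_p\hat A^{1/2}\big)^{-1}\hat A^{1/2}S^*.\tag{4}$$
Replacing $T_p$ by $T$ in this formula gives $\mathsf K_{\hat A}$. We use only that the objective at $\hat A$ is no larger than at $A$.

**Previous work on recovering DPP kernels.** Baraud (2013, 2026) proves polynomial Hellinger rates for the *law* of a DPP. The second paper also estimates the kernel itself when it is translation invariant and bounded below everywhere by a positive constant, so that no sign has to be found. We know of no earlier rate for general nonparametric kernels.

On a finite set, Brunel et al. (2017) study maximum likelihood. The closest work is that of Urschel et al. (2017). They assume that nonzero entries are bounded away from zero, and show that the sample complexity is exponential in a cycle length attached to the graph of the kernel. Our lower bound uses their pair of signed cycles. Our upper bound needs no assumption on the size of the entries or on the graph.

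Equality of all principal minors determines a symmetric matrix up to signs (Engel and Schneider, 1980). Bilokopytov (2019) extends this to kernels. He also shows that orders up to $2r+1$ suffice when the graph has radius $r$, and that holomorphic kernels obey simpler criteria. These are exact identification results, whereas we need quantitative ones.

## 3 A logarithmic lower bound

**Theorem 1 (Lower bound for every estimator).** *Let $\nu>d/2$ and $R>0$, and let $\tilde{\mathsf K}_s$ be any sequence of possibly randomized estimators based on $s$ samples.*

*(i) There is $c>0$, independent of the estimators, such that for all large $s$,*
$$\sup_{A\in\mathcal A(H^\nu,R)}\mathbb P_A\big(\operatorname{dist}_{op}(\tilde{\mathsf K}_s,\mathsf K_A)\ge c\,r_s\big)\ge\tfrac14.$$

*(ii) For every positive sequence $\eta_s\to0$, there is a single $A\in\mathcal A(H^\nu,R)$ such that*
$$\limsup_{s\to\infty}\mathbb P_A\big(\operatorname{dist}_{op}(\tilde{\mathsf K}_s,\mathsf K_A)\ge\eta_sr_s\big)\ge\tfrac14.$$

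The example behind Theorem 1 is as follows. For $\ell\ge3$, let $\mathbf M^\pm$ be the symmetric $\ell\times\ell$ matrix with diagonal entries $2$, entries $1$ at $(j,j+1)$ for $j<\ell$, entry $\pm1$ at $(1,\ell)$, and zeros elsewhere above the diagonal. Take $\psi_1,\dots,\psi_\ell\in\mathcal H$ with unit $L^2$ norms and $\psi_i\psi_j=0$ for $i\ne j$. Put
$$A^\pm=\varepsilon\sum_{i,j}\mathbf M^\pm_{ij}\,\psi_i\otimes\psi_j .$$

**Proposition 2 (A smooth signed cycle).** *Suppose that*
$$0<\varepsilon\le\min\Big\{\frac1{64},\ (8s)^{-1/\ell},\ \frac{R}{4\sum_j\|\psi_j\|_{\mathcal H}^2}\Big\}.$$
*Then $A^\pm\in\mathcal A(\mathcal H,R)$,*
$$\mathrm{TV}(P_{A^+}^{\otimes s},P_{A^-}^{\otimes s})\le\tfrac12,\qquad\text{and}\qquad\operatorname{dist}_{op}(\mathsf K_{A^+},\mathsf K_{A^-})\ge\varepsilon/2.$$
*Consequently, under one of the two laws, any estimator errs by at least $\varepsilon/4$ with probability at least $1/4$.*

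Both results are proved in Section B.1. We make two comments. First, part (ii) shows that the slow rate is not an artefact of letting the target change with $s$. Second, Proposition 2 gives a lower bound of order $s^{-1/\ell}$ for each fixed $\ell$. It thus excludes polynomial rates in every RKHS containing arbitrarily many nonzero functions with disjoint supports, however smooth they are.

## 4 What low-order principal minors determine

The matrices $\mathbf M^\pm$ share all proper principal minors. To show that they are the worst case, we bound the distance between any two matrices whose minors agree up to a given order. For a PSD matrix or operator and $t>0$, define the effective rank
$$M_t(\mathbf A)=\sum_j\min\Big\{1,\sqrt{\lambda_j(\mathbf A)/t}\Big\}.$$

**Theorem 3 (Stability of principal minors).** *Let $\mathbf A,\mathbf B$ be real PSD $N\times N$ matrices, let $t>0$, and let $M\ge M_t(\mathbf A)$ be a positive integer.*

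*(i) If their principal minors of order at most $18M$ agree, then $\operatorname{dist}_1(\mathbf A,\mathbf B)\le4t$.*

*(ii) Suppose that $t$ and all diagonal entries are at most $1$. If their principal minors of order at most $72M$ differ by at most $\big(t/(4N^3)\big)^{288M}$, then $\operatorname{dist}_1(\mathbf A,\mathbf B)\le6t$.*

The proof is in Section B.2. Since $M_t(\mathbf A)\le t^{-1/2}\operatorname{Tr}\mathbf A^{1/2}$, agreement up to order $18M$ implies
$$\operatorname{dist}_1(\mathbf A,\mathbf B)\le4\,(\operatorname{Tr}\mathbf A^{1/2})^2/M^2$$
in every dimension. The matrices $\mathbf M^\pm$ with $\ell=18M+1$ show that this is sharp up to a constant. Only the eigenvalues of $\mathbf A$ appear, and this is the source of adaptivity in Section 5.

A discretization transfers the result to point processes.

**Proposition 4 (From laws to kernels).** *Let $\phi$ be Hölder continuous, let $A,B\in\mathcal A(\mathcal H,R)$, and put $\delta=\mathrm{TV}(P_A,P_B)$.*

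*(i) Suppose that $\lambda_j(\mathsf A)\le Lj^{-\gamma}$ for all $j$, with $\gamma>2$. There is $C$ such that, for every integer $k\ge C$,*
$$\delta\le k^{-Ck}\quad\Longrightarrow\quad\operatorname{dist}_1(\mathsf A,\mathsf B)\le Ck^{-\gamma}.$$

*(ii) Suppose that $\mathsf a(x,x)\ge\rho>0$ on $\mathcal X$. Then $\operatorname{dist}_1(\mathsf A,\mathsf B)\le C\delta^c$, where $c,C>0$ depend only on $\mathcal H$, $R$ and $\rho$.*

See Section B.3 for the proof.

## 5 Matching guarantees for the penalized estimator

In this section, "with high probability" means with probability tending to one as $s\to\infty$, uniformly over the stated class of operators.

**Sobolev spaces.** A single tuning of (4) attains the lower bound over a whole range of smoothness.

**Theorem 5 (Adaptive minimax optimality).** *Compute (4) in $\mathcal H=H^{\nu_0}$, $\nu_0>d/2$, with $n,p\ge s$ and $\lambda=s^{-b}$, where $0<b<\min\{\frac13,\frac{2\nu_0-d}{6d}\}$. Let $\nu\ge\nu_0$ and $R>0$. Over $\mathcal A(H^\nu,R)$, with high probability,*
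$$\operatorname{dist}_1(\hat{\mathsf K},\mathsf K_A)\lesssim\left(\frac{\log\log s}{\log s}\right)^{1+2\nu/d}.$$
*Over the subclass with intensity at least $\rho>0$, the bound improves to $s^{-c}$ for some $c>0$.*

The proof is in Section B.4. Together with Theorem 1, this identifies the minimax rate in every Schatten norm, including the $L^2(\mathcal X^2)$ norm of the kernel.

**The Gaussian RKHS.** The experiments of Fanuel and Bardenet use a Gaussian RKHS. Its elements are analytic, so Proposition 2 does not apply, and the rate is indeed very different.

**Theorem 6 (A nearly parametric rate).** *Let $\mathcal H$ have kernel $\exp(-|x-y|^2/(2\beta^2))$. Compute (4) with $\lambda=(\log s)^{2d+1}/s$, $n\ge s^2$ and $p\ge s$. Over $\mathcal A(\mathcal H,R)$, with high probability,*
$$\|\hat{\mathsf K}-\mathsf K_A\|_1\le s^{-1/2+C/\log\log s}.$$

The proof is in Section B.5. No sign correction is needed here. The exponent $1/2$ is optimal, because for rank-one $A$ the number of points is a Bernoulli variable with mean $\|\mathsf K_A\|_{op}$.

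## 6 Discussion

Over Sobolev trace balls, the estimator (4) learns the law at a polynomial rate (Lemma 10) but the kernel only at the rate $r_s$, and no method does better. A good fit to the law therefore gives only a weak guarantee on the kernel, unless one assumes more, such as analyticity or a lower bound on the intensity.

Three questions remain. First, our upper bounds concern solutions whose objective is no worse than that of the truth, and we do not show that the fixed point algorithm of Fanuel and Bardenet finds one. Second, we have not optimized the exponent $c$ in Theorem 5. Third, our kernels are real and symmetric. Complex Hermitian kernels have further ambiguities and would need a different loss.

# Supplementary Material

**Roadmap.** Section A contains four lemmas. The first two concern matrices, the third discretizes a DPP, and the fourth bounds the Hellinger error of (4). Section B proves the results of the main text.

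## A Useful technical results

### A.1 Signs of short cycles

Given symmetric matrices $\mathbf A,\mathbf B$, put $\xi_{ij}=-1$ if $\mathbf A_{ij}\mathbf B_{ij}<0$, and $\xi_{ij}=1$ otherwise. The *sign* of a walk on $\{1,\dots,N\}$ is the product of $\xi$ along it. Cycles are simple, undirected, and of length at least three. A cycle is *frustrated* if its sign is $-1$. We write $\xi\circ\mathbf A$ for the entrywise product.

Small chords can obscure the contribution of a cycle to a minor. We handle them by choosing an extremal cycle.

**Lemma 7.** *Let $\mathbf A,\mathbf B$ be PSD $N\times N$ matrices with diagonal entries at most $1$. Let $m\ge3$ and $0<\tau\le1/(4N^3)$. Suppose that their principal minors of order at most $2m$ differ by at most $\eta=\tau^{8m}$. Then $|\mathbf B_{ij}-\xi_{ij}\mathbf A_{ij}|\le\tau$ for all $i,j$, and no cycle of length at most $m$ whose edges all satisfy $|\mathbf A_e|\ge\tau$ is frustrated.*

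*Proof.* The minors of orders one and two give $|\mathbf A_{ij}^2-\mathbf B_{ij}^2|\le3\eta$. Hence $|\mathbf B_{ij}-\xi_{ij}\mathbf A_{ij}|\le2\sqrt\eta\le\tau$.

Let $J$ have $k$ elements, with $3\le k\le2m$. For a cycle $H$, write $\mathbf A[H]=\prod_{e\in H}\mathbf A_e$. Let $c_J(\mathbf A)$ be the sum of $\mathbf A[H]$ over the cycles with vertex set $J$. Möbius inversion of the Leibniz formula over the set partitions $\pi$ of $J$ gives
$$2(-1)^{k-1}c_J(\mathbf A)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\det\mathbf A_I.$$
All principal minors lie in $[0,1]$, and $\sum_\pi|\pi|!\le k^k$. Therefore $|c_J(\mathbf A)-c_J(\mathbf B)|\le k^k\eta$. Comparing the $(k-1)!/2$ products term by term gives $|c_J(\mathbf B)-c_J(\xi\circ\mathbf A)|\le k!\sqrt\eta$. Since $k^k\le N^{2m}\le\tau^{-m}$,
$$\Big|\sum_{H\text{ frustrated on }J}\mathbf A[H]\Big|=\tfrac12\big|c_J(\mathbf A)-c_J(\xi\circ\mathbf A)\big|\le k^k\sqrt\eta\le\tau^{3m}.\tag{5}$$

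Suppose that the second conclusion fails. Give each edge the weight $w(e)=\tau|\mathbf A_e|\le\tau$, and extend $w$ multiplicatively to walks. Among all frustrated cycles of the complete graph, let $\Gamma$ have the largest weight. Then $w(\Gamma)\ge\tau^{2m}$. So its vertex set $J$ has size $k\le2m$, and $|\mathbf A[\Gamma]|\ge\tau^{2m}$.

A chord $e$ splits $\Gamma$ into two arcs of opposite signs. Let $P_e$ be the arc with the same sign as $e$. Replacing $P_e$ by $e$ produces a frustrated cycle, so maximality gives $w(e)\le w(P_e)$.

Let $H$ be a frustrated cycle on $J$ that uses $j\ge1$ chords, and replace each chord $e$ by $P_e$. The result is a closed walk in $\Gamma$ with sign $-1$ and length at least $k+j$. It uses every edge of $\Gamma$, because a closed walk in a path uses each edge an even number of times. Hence $w(H)\le\tau^jw(\Gamma)$. Both cycles have $k$ edges, so $|\mathbf A[H]|\le\tau^j|\mathbf A[\Gamma]|$.

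Such an $H$ is determined by its $j$ chords and the $j$ edges of $\Gamma$ it omits, so there are at most $N^{3j}$ of them. The left side of (5) is thus at least
$$|\mathbf A[\Gamma]|\Big(1-\sum_{j\ge1}4^{-j}\Big)\ge\tfrac23\tau^{2m}>\tau^{3m},$$
a contradiction. ∎

### A.2 Cutting long cycles

We now grow balls in a graph and cut along cheap boundaries. This is the region-growing method (Awerbuch, 1985; Leighton and Rao, 1999). The unweighted analogue of our question is how to make a graph without short odd cycles bipartite (Bollobás et al., 1978; Győri et al., 1997; Komlós, 1997). Here the size of a vertex set is measured by the effective rank of its submatrix, which removes all dependence on $N$.

**Lemma 8.** *Let $\xi$ be a symmetric sign matrix with unit diagonal, and suppose that $\mathbf A$ and $\mathbf B=\xi\circ\mathbf A$ are PSD. Let $M\ge\max\{1,M_t(\mathbf A)\}$. If the graph $G$ of nonzero off-diagonal entries of $\mathbf A$ has no frustrated cycle of length at most $18M$, then $\operatorname{dist}_1(\mathbf A,\mathbf B)\le4t$.*

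*Proof.* Put $v(W)=M_t(\mathbf A_W)$, with $v(\emptyset)=0$. We use two properties.

- **(a)** If the sets $W_i$ are disjoint and no edge joins two of them, then $\sum_iv(W_i)\le M$. Indeed, $\bigoplus_i\mathbf A_{W_i}$ is a principal submatrix of $\mathbf A$, and Cauchy interlacing applies.
- **(b)** If $v(W)<1$, then all eigenvalues of $\mathbf A_W$ are below $t$, so $\operatorname{Tr}\mathbf A_W\le t\,v(W)^2$.

*Removing a cluster.* Let $U$ be the set of remaining vertices, initially all of them. Let $U_x$ be the closed neighbourhood of $x$ in $G[U]$. Suppose that some $x\in U$ has $v(U_x)\ge1/M$. Let $L_j$ be the set of vertices at distance $j$ from $x$ in $G[U]$, and define
$$W_j=L_{3j}\cup L_{3j+1},\qquad V_j=v(W_0)+\dots+v(W_{j-1}).$$
By the choice of $x$ and by (a), $1/M\le V_j\le M$ for $j\ge1$. Let $i\ge1$ be the first index with $v(W_i)^2<V_i/M$. It exists because the layers are eventually empty. Remove the *cluster* $L_0\cup\dots\cup L_{3i}$ from $U$, and repeat.

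*Each cluster has small radius.* Put $y_j=\sqrt{MV_j}\in[1,M]$. For $1\le j<i$,
$$y_{j+1}^2=y_j^2+Mv(W_j)\ge y_j^2+y_j\ge(y_j+\tfrac13)^2 .$$
Hence $i\le3M-2$. On the cluster, let $\sigma(z)$ be the sign of the path from $x$ to $z$ in a breadth-first tree. Any other edge of the cluster closes a cycle of length at most $6i+1\le18M$, which is not frustrated. Thus $\mathbf A$ and $\sigma\mathbf B\sigma$ agree on the cluster. Set $\sigma=1$ on the vertices that are never removed.

*The cuts are cheap.* Every edge between the cluster and the rest of $U$ joins $L_{3i}$ to $L_{3i+1}$. The corresponding entries of $\mathbf A$ form the matrix $\frac12(\mathbf A_{W_i}-\mathbf D\mathbf A_{W_i}\mathbf D)$, where $\mathbf D$ is diagonal with value $1$ on $L_{3i}$ and $-1$ on $L_{3i+1}$. By (b), its trace norm is at most $\operatorname{Tr}\mathbf A_{W_i}\le tV_i/M$. The same bound holds for $\sigma\mathbf B\sigma$, which is PSD with the same diagonal.

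The sets $W_0,\dots,W_{i-1}$ have no neighbour among the vertices left after the cluster is removed. So (a) applies to these sets for all clusters at once, and the values $V_i$ sum to at most $M$. All the cuts together therefore contribute at most $2t$ to $\|\mathbf A-\sigma\mathbf B\sigma\|_1$.

*The remainder is small.* When the procedure stops, (b) gives $\operatorname{Tr}\mathbf A_{U_x}\le t/M^2$ for every $x\in U$. For any vector $g$,
$$g^\top\mathbf A_Ug\le\sum_{x\in U}\sum_{z\in U_x}|g_xg_z|\sqrt{\mathbf A_{xx}\mathbf A_{zz}}\le\sum_{x\in U}g_x^2\sum_{z\in U_x}\mathbf A_{zz}\le\frac t{M^2}|g|^2.$$
Each eigenvalue $\zeta$ of $\mathbf A_U$ thus satisfies $\zeta\le(t/M)\min\{1,\sqrt{\zeta/t}\}$. Summing gives $\operatorname{Tr}\mathbf B_U=\operatorname{Tr}\mathbf A_U\le t\,v(U)/M\le t$. This last block contributes at most $2t$. ∎

### A.3 Discretization

**Lemma 9.** *In the setting of Proposition 4, let $\alpha$ be the Hölder exponent of $\phi$, and let $t>0$. Divide $\mathcal X$ into $N=q^d$ equal cubes $Q_i$. There are nodes $x_i\in Q_i$ such that the principal minors of $\mathbf A=[\mathsf a(x_i,x_j)/N]$ and $\mathbf B=[\mathsf b(x_i,x_j)/N]$ differ by at most $C\delta$, and*
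$$M_t(\mathbf A)\le3M_t(\mathsf A),\qquad\operatorname{dist}_1(\mathsf A,\mathsf B)\le\operatorname{dist}_1(\mathbf A,\mathbf B)+Cq^{-\alpha}.$$

*Proof.* We have $1\le Z_A,Z_B\le e^{\kappa^2R}$ and $p_A(\emptyset)=1/Z_A$. So $|Z_A-Z_B|\lesssim\delta$, and hence $\int|J_A-J_B|\,d\omega\lesssim\delta$. Draw the $x_i$ independently and uniformly in their cubes. Then
$$\mathbb E\sum_{I\subseteq\{1,\dots,N\}}|\det\mathbf A_I-\det\mathbf B_I|\le\int|J_A-J_B|\,d\omega\lesssim\delta.$$

The nonzero eigenvalues of $\mathbf A$ are those of $Y=\frac1N\sum_iA^{1/2}\phi(x_i)\otimes A^{1/2}\phi(x_i)$. Those of $\mathsf A$ are those of $\mathbb EY=A^{1/2}TA^{1/2}$. Let $(e_j)$ be an orthonormal eigenbasis of $\mathbb EY$. The function $F(z)=\min\{1,\sqrt{z/t}\}$ is concave, so two applications of Jensen's inequality give
$$\mathbb EM_t(\mathbf A)=\sum_j\mathbb E\langle e_j,F(Y)e_j\rangle\le\sum_jF(\langle e_j,\mathbb EYe_j\rangle)=M_t(\mathsf A).$$
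By Markov's inequality, some choice of nodes makes both random quantities at most three times their means.

Finally, define $S'g=g(x_i)$ on $Q_i$. Then $\|S-S'\|_{HS}\lesssim q^{-\alpha}$, so $\|\mathsf A-S'AS'^*\|_1\lesssim q^{-\alpha}$. The operator $S'AS'^*$ has matrix $\mathbf A$ in the orthonormal family $\sqrt N1_{Q_i}$ and vanishes on its orthogonal complement. The same holds for $B$. Taking $\sigma$ constant on each cube proves the last claim. ∎

### A.4 Learning the law

Any polynomial rate is enough for Theorem 5. We use the classical union bound on likelihood ratios over upper brackets, as in Wong and Shen (1995).

**Lemma 10.** *Let $s\ge2$, $D\ge1$ and $0<\theta<1$, with $\sum_{j>D}\lambda_j(T)\le\theta^2$. There is $C_0$, depending only on $\kappa$, with the following property. If $A\in\mathcal A(\mathcal H,R)$ and*
$$\lambda\ge C_0\Big(\theta+\frac{D^2\log(3/\theta)+\log s}{s}\Big),$$
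*then, with probability at least $1-1/s-4\kappa^4/(n\lambda^2)$, we have $\operatorname{Tr}\hat A\le6R+1$ and $h^2(P_{\hat A},P_A)\lesssim\lambda$.*

*Proof.* Let $\Pi$ project onto the top $D$ eigenvectors of $T$. Take a $\theta$-net $\mathcal N$ of $\{Q:0\preceq Q\preceq\Pi\}$ in operator norm, with $|\mathcal N|\le(3/\theta)^{D^2}$. For $r\in\{1,2,4,\dots\}$ and $Q\in\mathcal N$, put
$$B_{r,Q}=r\big[(1+\theta)(Q+\theta\Pi)+(2/\theta)\Pi^\perp\big].$$
This operator is bounded and PSD, so $SB_{r,Q}S^*$ is trace class and defines an L-ensemble.

Let $r$ be the least such value with $r\ge\operatorname{Tr}\hat A$, so that $r\le1+2\operatorname{Tr}\hat A$. Choose $Q\in\mathcal N$ within $\theta$ of $\Pi\hat A\Pi/r$, and write $B=B_{r,Q}$. Then
$$\hat A\preceq(1+\theta)\Pi\hat A\Pi+(1+\theta^{-1})\Pi^\perp\hat A\Pi^\perp\preceq B\preceq(1+\theta)(\Pi\hat A\Pi+2r\theta\Pi)+(2r/\theta)\Pi^\perp.$$
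Since $\Pi$ commutes with $T$ and $\operatorname{Tr}T\le\kappa^2$,
$$\log Z_B-\log Z_{\hat A}\le\operatorname{Tr}\big((B-\hat A)T\big)\le c_0r\theta,\qquad c_0=5\kappa^2+2.$$
Determinants are monotone on PSD matrices, so
$$p_{\hat A}\le e^{c_0r\theta}p_B,\qquad\text{and hence}\qquad h^2(P_{\hat A},P_B)\le c_0r\theta/2.\tag{6}$$

Put $f(B)=-\frac1s\sum_i\log p_B(\mathcal C_i)$. For fixed $B$, we have $\mathbb Ee^{s(f(A)-f(B))/2}\le e^{-sh^2(P_B,P_A)}$. By Markov's inequality and a union bound, with probability at least $1-1/s$, all pairs $(r,Q)$ satisfy
$$f(A)-f(B_{r,Q})+2h^2(P_{B_{r,Q}},P_A)\le\frac2s\log(2sr|\mathcal N|)\le\frac{2r}s\log(2s|\mathcal N|).$$
Combining this with (6) and taking $C_0$ large gives
$$f(A)-f(\hat A)+2h^2(P_B,P_A)\le\lambda r/8.\tag{7}$$

By (1), we may also assume $\|T-T_n\|_{op}\le\lambda/2$. The map $Y\mapsto\log\det(\mathbb I+Y)$ is $1$-Lipschitz in trace norm on PSD operators. So, as in Theorem 1 of Fanuel and Bardenet (2021), $f$ and $f_n$ differ at any operator by at most $\lambda/2$ times its trace. The definition of $\hat A$ then yields
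$$f(A)-f(\hat A)\ge\tfrac\lambda2\operatorname{Tr}\hat A-\tfrac{3\lambda}2R.$$
With (7), this gives $\frac\lambda4\operatorname{Tr}\hat A+2h^2(P_B,P_A)\le\lambda(\frac32R+\frac18)$. The trace bound follows. The Hellinger bound follows from (6) and the triangle inequality. ∎

## B Deferred proofs

### B.1 The lower bound

*Proof of Proposition 2.* Diagonal dominance gives $0\preceq\mathbf M^\pm\preceq4\mathbf I$. So $A^\pm$ is PSD, with trace at most $4\varepsilon\sum_j\|\psi_j\|_{\mathcal H}^2\le R$.

The determinant $J_{A^\pm}(\mathcal C)$ vanishes unless the points of $\mathcal C$ lie in distinct sets $\{\psi_j\ne0\}$. If these sets are indexed by $I$, it equals
$$\varepsilon^{|I|}\det\mathbf M^\pm_I\prod_{j\in I}\psi_j(x_j)^2.$$
In the Leibniz formula, only the two rotations of the full cycle depend on the sign $\pm$. The proper minors therefore agree, and the full determinants differ by $4$. Hence one of $J_{A^\pm}$ dominates the other pointwise, with excess mass $4\varepsilon^\ell$. Since $Z_{A^\pm}\ge1$, we get $\mathrm{TV}(P_{A^+},P_{A^-})\le4\varepsilon^\ell\le1/(2s)$.

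Given $\sigma$, put $z_j=\int\sigma\psi_j^2\,d\mu$. Then
$$\langle\psi_i,(\mathsf A^--\sigma\mathsf A^+\sigma)\psi_j\rangle_{L^2}=\varepsilon(\mathbf M^-_{ij}-z_iz_j\mathbf M^+_{ij}).$$
The product of $\mathbf M^-_{ij}z_iz_j$ over the edges of the cycle is $-\prod_jz_j^2\le0$. So some factor is nonpositive, and on that edge the display has absolute value at least $\varepsilon$. Thus $\operatorname{dist}_{op}(\mathsf A^+,\mathsf A^-)\ge\varepsilon$. Also $\|\mathsf K_{A^\pm}-\mathsf A^\pm\|_{op}\le16\varepsilon^2\le\varepsilon/4$, which gives the stated separation.

The two events $\{\operatorname{dist}_{op}(\tilde{\mathsf K}_s,\mathsf K_{A^\pm})<\varepsilon/4\}$ are disjoint. By the total variation bound, the two failure probabilities sum to at least $1/2$. ∎

*Proof of Theorem 1.* (i) Take $\ell=\lceil\log s/\log\log s\rceil$ and $q=\lceil\ell^{1/d}\rceil$. Fix $\psi\in C_c^\infty((0,1)^d)$ with unit $L^2$ norm. Place translates of $q^{d/2}\psi(q\,\cdot)$ in $\ell$ distinct grid cubes of side $1/q$. Scaling the Fourier transform gives $\|\psi_j\|_{H^\nu}^2\lesssim q^{2\nu}$. Hence $\sum_j\|\psi_j\|_{H^\nu}^2\lesssim\ell^{1+2\nu/d}\lesssim1/r_s$. Moreover, $(8s)^{-1/\ell}\ge1/(2\log s)$, while $r_s=o(1/\log s)$. For a small constant $c$ and all large $s$, Proposition 2 therefore applies with $\varepsilon=4cr_s$.

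(ii) Fix disjoint open cubes $Q_1,Q_2,\dots$ in $\mathcal X$. Perform the construction of (i) inside $Q_i$, with trace budget $2^{-i}R$. It works with some constant $c_i>0$ for all large $s$. Choose increasing sample sizes $s_i$ for which it works and $\eta_{s_i}\le c_i$, and call the resulting pairs $A_i^\pm$.

For $\zeta\in\{\pm\}^{\mathbb N}$, let $A_\zeta=\sum_iA_i^{\zeta_i}\in\mathcal A(H^\nu,R)$. Its kernel is block diagonal, so the restrictions of the process to the cubes are independent. Flipping $\zeta_i$ thus changes the law of $s_i$ samples by at most $1/2$ in total variation. Compressing to $L^2(Q_i)$ shows that the flip moves the correlation operator by at least $2c_ir_{s_i}$ in $\operatorname{dist}_{op}$. Therefore
$$g_i(\zeta)=\mathbb P_{A_\zeta}\big(\operatorname{dist}_{op}(\tilde{\mathsf K}_{s_i},\mathsf K_{A_\zeta})\ge\eta_{s_i}r_{s_i}\big)$$
has mean at least $1/4$ under uniform random signs. The reverse Fatou lemma gives a $\zeta$ with $\limsup_ig_i(\zeta)\ge1/4$. ∎

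### B.2 Proof of Theorem 3

(i) The minors of orders one and two give $\mathbf B=\xi\circ\mathbf A$. A shortest frustrated cycle $\Gamma$ in the graph of $\mathbf A$ has no chord, since a chord would produce a shorter one. The two principal minors on its vertex set then differ by $4|\mathbf A[\Gamma]|\ne0$. So its length exceeds $18M$, and Lemma 8 applies.

(ii) Apply Lemma 7 with $\tau=t/(4N^3)$ and $m=36M$. Obtain $\mathbf A^\tau$ from $\mathbf A$ by setting to zero the off-diagonal entries of absolute value below $\tau$. Put
$$\mathbf A'=\mathbf A^\tau+2N\tau\mathbf I,\qquad\mathbf B'=\xi\circ\mathbf A'.$$
The entries of $\mathbf A-\mathbf A^\tau$ are bounded by $\tau$, and those of $\mathbf B-\xi\circ\mathbf A^\tau$ by $2\tau$. Hence $\mathbf A'$ and $\mathbf B'$ are PSD, with $\|\mathbf A'-\mathbf A\|_{op}\le3N\tau$ and $\|\mathbf B'-\mathbf B\|_{op}\le4N\tau$. By Weyl's inequality,
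$$M_t(\mathbf A')\le M+N\sqrt{3N\tau/t}\le2M.$$
The graph of $\mathbf A'$ has no frustrated cycle of length at most $36M$. Lemma 8, with $2M$ in place of $M$, gives $\operatorname{dist}_1(\mathbf A',\mathbf B')\le4t$. Therefore $\operatorname{dist}_1(\mathbf A,\mathbf B)\le4t+7N^2\tau\le6t$. ∎

### B.3 Proof of Proposition 4

We apply Lemma 9 with $N\ge\kappa^2R$, so that both matrices have diagonal entries at most $1$.

(i) Take $t=k^{-\gamma}$ and $q=\lceil k^{\gamma/\alpha}\rceil$. Since $\gamma>2$,
$$M_t(\mathsf A)\le k+\sqrt L\sum_{j>k}(k/j)^{\gamma/2}\lesssim k.$$
We may thus take $M\lesssim k$ in Theorem 3(ii). Both $N$ and $1/t$ are polynomial in $k$, so the tolerance in that theorem is at least $k^{-C'k}$. If $\delta\le k^{-Ck}$ with $C$ large enough, the minors meet this tolerance. Then $\operatorname{dist}_1(\mathsf A,\mathsf B)\lesssim t+q^{-\alpha}\lesssim k^{-\gamma}$.

(ii) By Hölder continuity, there is $r_0>0$ such that $\mathsf a(x,y)\ge\rho/2$ whenever $|x-y|\le r_0$. Put $\tau=1/(4N^3)$. For large $q$, nodes within distance $r_0$ are adjacent in the graph $\{|\mathbf A_{ij}|\ge\tau\}$, and every point is within $r_0/4$ of a node. Following line segments shows that this graph has diameter at most $m_0=\lceil2\sqrt d/r_0\rceil$.

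Let $m=2m_0+1$, and suppose that $C\delta\le\tau^{8m}$. Define $\sigma$ along a breadth-first tree. By Lemma 7, $\xi_{ij}=\sigma_i\sigma_j$ on every edge, and all entries of $\mathbf A-\sigma\mathbf B\sigma$ are bounded by $3\tau$. Hence
$$\operatorname{dist}_1(\mathsf A,\mathsf B)\le3N^2\tau+Cq^{-\alpha}\lesssim q^{-d}+q^{-\alpha}.$$
For small $\delta>0$, take $q$ of order $\delta^{-1/(24dm)}$. For $\delta=0$, let $q\to\infty$. For the remaining $\delta$, use $\operatorname{dist}_1(\mathsf A,\mathsf B)\le2\kappa^2R$. ∎

### B.4 Proof of Theorem 5

Let $A\in\mathcal A(H^\nu,R)$ and $\gamma=1+2\nu/d>2$. We have $\lambda_j(A)\le R/j$. The singular value inequality for the product $SA^{1/2}$, together with (2) in $H^\nu$, gives
$$\lambda_{2j-1}(\mathsf A)\le\lambda_j(T)\lambda_j(A)\lesssim j^{-\gamma}.$$
If $\iota:H^\nu\to H^{\nu_0}$ is the inclusion, then $\iota A\iota^*$ has the same likelihood operator and trace at most $\|\iota\|^2R$. We may therefore work in $H^{\nu_0}$ from now on.

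By (2), Lemma 10 applies for large $s$ with $D=\lfloor s^{1/3}\rfloor$ and $\theta$ of order $s^{-(2\nu_0-d)/(6d)}$. With high probability, $\operatorname{Tr}\hat A\lesssim1$ and $\mathrm{TV}(P_{\hat A},P_A)\lesssim s^{-b/2}$.

Take $k=\lfloor c\log s/\log\log s\rfloor$. Then $k^{-Ck}\ge s^{-Cc}$, so Proposition 4(i) applies when $c$ is small. With (3), it gives $\operatorname{dist}_1(\mathsf K_{\hat A},\mathsf K_A)\lesssim r_s$. If the intensity is at least $\rho$, Proposition 4(ii) gives a polynomial bound instead.

Finally, the resolvent identity and (1) give, with high probability,
$$\|\hat{\mathsf K}-\mathsf K_{\hat A}\|_1\le\kappa^2(\operatorname{Tr}\hat A)^2\|T-T_p\|_{op}\lesssim s^{-1/2}\log s.\tag{8}$$
This proves both claims. ∎

### B.5 Proof of Theorem 6

*Polynomial approximation.* Let $\phi_k$ be the Taylor polynomial of $\phi$ at $0$, of total degree less than $k$. The $k$-th derivative of $z\mapsto\phi(zx)$ has squared norm $(|x|/\beta)^{2k}(2k-1)!!$. Taylor's formula gives
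$$\sup_{\mathcal X}\|\phi-\phi_k\|\le\big(2de/(\beta^2k)\big)^{k/2}.$$
For $k=\lceil3\log s/\log\log s\rceil$ and large $s$, this is at most $1/s$.

The operator $\tilde Sg=\langle\phi_k(\cdot),g\rangle$ has rank at most $k^d$, and $\|S-\tilde S\|_{HS}\le1/s$. So Lemma 10 applies with $D=k^d$ and $\theta=1/s$. With high probability, $\operatorname{Tr}\hat A\lesssim1$ and $h:=h(P_{\hat A},P_A)\lesssim\sqrt\lambda$.

*Squared kernels.* Put $u=\mathsf a-\hat{\mathsf a}$, $v=\mathsf a+\hat{\mathsf a}$ and $V=\|v\|_\infty\lesssim1$. Positive semi-definiteness implies that $|\mathsf a|$, $|\hat{\mathsf a}|$ and $|u|$ are all at most $V$.

The empty configuration gives $|Z_A^{-1/2}-Z_{\hat A}^{-1/2}|\le\sqrt2h$, so $\|\sqrt{J_A}-\sqrt{J_{\hat A}}\|_{L^2(\omega)}\lesssim h$. Restricting to one-point configurations shows that the diagonals of $\mathsf a$ and $\hat{\mathsf a}$ differ by $O(h)$ in $L^2(\mathcal X)$. On two-point configurations, both determinants are at most $V^2$, so they differ by $O(Vh)$ in $L^2(\mathcal X^2)$. Since $\mathsf a(x,y)^2=\mathsf a(x,x)\mathsf a(y,y)-J_A(\{x,y\})$,
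$$\|uv\|_{L^2}=\|\mathsf a^2-\hat{\mathsf a}^2\|_{L^2}\lesssim Vh.\tag{9}$$

*Dividing by $v$.* We use the Remez inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial of degree at most $j$ and $E\subseteq[0,1]^m$ has measure $|E|>0$, then
$$\sup_{[0,1]^m}|P|\le(4m/|E|)^j\sup_E|P|.$$
A polynomial of degree at most $2k$ on $\mathcal X^2$ therefore satisfies $|P|\ge\frac12(32d)^{-2k}\|P\|_\infty$ on a set of measure at least $3/4$. For two such polynomials,
$$\|P\|_\infty\|Q\|_\infty\le C^k\|PQ\|_{L^2}.\tag{10}$$

Define $u_k,v_k$ by replacing $\phi$ with $\phi_k$ in $u,v$. These are polynomials of degree at most $2k$, uniformly within $C_1/s$ of $u$ and $v$. If $V\le2C_1/s$, then $\|u_k\|_\infty\le3C_1/s$. Otherwise $\|v_k\|_\infty\ge V/2$, and (9) gives $\|u_kv_k\|_{L^2}\lesssim V(h+1/s)$. By (10), in both cases,
$$\|u_k\|_\infty\lesssim C^k(h+1/s).$$

The operator $\tilde S(A-\hat A)\tilde S^*$ has kernel $u_k$ and rank at most $k^d$. It is within $O(1/s)$ of $\mathsf A-\hat{\mathsf A}$ in trace norm. Hence
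$$\|\mathsf A-\hat{\mathsf A}\|_1\lesssim k^{d/2}C^k(\sqrt\lambda+1/s)\le s^{-1/2+C'/\log\log s}.$$
Inequality (3) with $\sigma=1$, together with (8), completes the proof. ∎
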